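# Superorthogonal polynomials of small degree: explicit statistical query exponents for ridge combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the statistical query (SQ) complexity of learning a sum of $M\asymp d^\gamma$ orthogonal ridge functions on $d$-dimensional Gaussian inputs, where the link has degree $q$ and information exponent $p$. Oko, Song, Suzuki and Wu showed that the exponent of $d$ can be arbitrarily large. They used links whose first $K$ powers are orthogonal to the first $L$ Hermite polynomials, but gave no bound on the degree of these links. We construct them with degree $O(K^{3/2}(K+L)+Kp)$. We deduce that SQ learners need tolerance $\tau^{-2}\ge d^{\Omega(\min\{p,\,q^{2/5},\,q/p\})}$, even with noise-free labels. This exponent has the optimal order when $p\le q^{2/5}$ or $p\ge q^{3/5}$, so the hardness first rises and then falls with the information exponent. For even $p$ and $q\gtrsim(p/\gamma)^{5/2}$ the worst-case exponent is exactly $p/2+1$, and label transformations give no polynomial advantage.

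## 1 Introduction

We consider learning the additive model

$$f_V(x)=\frac1{\sqrt M}\sum_{m=1}^M f(\langle v_m,x\rangle),\qquad x\sim\mathcal N(0,I_d),\tag{1.1}$$

where $f$ is a polynomial and $M\asymp d^\gamma$. For a single task, a nonlinear transformation of the label lowers the information exponent to at most two, and $\tilde O(d)$ samples suffice [CM20, LOSW24]. Oko, Song, Suzuki and Wu [OSSW24] found that this advantage can disappear when $M$ diverges. They proved two lower bounds on the query tolerance $\tau$.

- **Correlational queries.** Learning requires $\tau^{-2}=\tilde\Omega(Md^{p/2})$. For constant error, their bound deteriorates with the number of queries.
- **General queries.** For every $\rho$ there are $p,q$ for which learning from noisy labels requires $\tau^{-2}\gtrsim d^\rho$.

The second bound rests on *superorthogonal* polynomials, which are obtained by approximating step functions with no estimate on the degree. It therefore does not say how hard the problem is for given $p$ and $q$. This leads to two questions.

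1. How small can the degree of a superorthogonal polynomial be?
2. How far can the general lower bound be raised, and when does it reach the correlational one?

### 1.1 Our Contributions

Let $\rho_{p,q,\gamma}$ be the exponent of $d$ in the required $\tau^{-2}$, for the hardest link of degree $q$ and information exponent $p$.

- In Section 3 we construct $(K,L)$-superorthogonal polynomials of degree $O(K^{3/2}(K+L)+Kp)$. The orthogonality relations hold exactly, as is needed when $q$ is fixed and $d\to\infty$.
- In Section 4 we deduce $\rho_{p,q,\gamma}\gtrsim\gamma\min\{p,q^{2/5},q/p\}$, with or without label noise. We show that this cannot be improved outside a window around $p=\sqrt q$. Inside the window a gap remains.

| Information exponent | $\rho_{p,q,\gamma}$ for fixed $\gamma$ |
|---|---|
| $p\le c\gamma q^{2/5}$ | $p/2+1$ for even $p$, and within $1/2$ of this for odd $p$ |
| $p\le q^{2/5}$ | $\Theta(p)$ |
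| $q^{2/5}<p<q^{3/5}$ | $\Omega(q^{2/5})$ and $O(\sqrt{q\log q})$ |
| $p\ge q^{3/5}$ | $\Theta(q/p)$ |

*Table 1: The SQ exponent of (1.1) with orthonormal directions (Theorem 4).*

### 1.2 Related Works

**Powers of the link.** Lee et al. [LOSW24] showed that some power $k\le C_q$ of a degree-$q$ link has information exponent at most two. Defilippis et al. [DKLM26] call the first power correlated with $\mathrm{He}_2$ the *noise sensitivity exponent*. They show that it governs message passing when $M\to\infty$ after $d\to\infty$, and observe that unlearned tasks act as noise. They give examples with exponents 3 and 4, and rely on [OSSW24] for large finite values. We know of no earlier degree bound for general $K,L$. Non-polynomial links that resist all transformations appear in [DPLB24]. High-frequency cosines, our starting point, do so approximately [SVWX17, SZB21].

**Statistical query lower bounds.** The usual SQ dimension argument needs a finite $\chi^2$ divergence, which noise-free labels do not provide. Diakonikolas et al. [DKRS23, DIKR25] avoid it by expanding the query in Hermite polynomials. We follow their approach, with estimates that retain the sharp exponent when $M$ is a power of $d$. The exponent $\lfloor p/2\rfloor+1$ and partial-trace queries are familiar from tensor PCA [DH21]. See [LM26] for related results with a fixed number of indices.

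## 2 Problem Setting

**Notations.** $Z$ is a standard Gaussian with density $\varphi$, and expectations and norms of univariate functions refer to $Z$. We write $h_l=\mathrm{He}_l/\sqrt{l!}$ for the normalized Hermite polynomials and $T_k$ for the Chebyshev polynomials. Tensors carry the Frobenius norm. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

### 2.1 Assumptions on Target Function

For $3\le p\le q$, let $\mathcal L^{p,q}$ be the set of links $f=\sum_{i=p}^q\alpha_ih_i$ with $\alpha_p\alpha_q\ne0$ and $\sum\alpha_i^2=1$.

**Assumption 1.** Fix $\gamma\in(0,1/2)$, $\varsigma\ge0$ and $f\in\mathcal L^{p,q}$, all known to the learner. Let $M=\lfloor d^\gamma\rfloor$, and let the rows $v_m$ of $V\in\mathbb R^{M\times d}$ form a uniformly random orthonormal system. The label is $y=f_V(x)+\varsigma\varepsilon$, with $\varepsilon$ an independent standard Gaussian.

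These targets satisfy the additive and diversity assumptions of [OSSW24], so our lower bounds apply to their class. Our upper bounds concern Assumption 1 only.

An SQ oracle answers a measurable query $g(x,y)\in[-1,1]$ with any number within $\tau$ of $\mathbb E\,g(x,y)$.

**Definition 1 (SQ exponent).** Let $\rho_\gamma(f)$ be the infimum of all $\rho$ such that $\mathrm{poly}(d)$ queries of tolerance $d^{-\rho/2}$ suffice, against every oracle, to achieve $\|\hat f-f_V\|_{L^2}\to0$ in probability. Set $\rho_{p,q,\gamma}=\sup_{f\in\mathcal L^{p,q}}\rho_\gamma(f)$.

We suppress $\varsigma$ because our bounds hold for each of its values.

**Definition 2 (Superorthogonality [OSSW24]).** A polynomial $f$ is *$(K,L)$-superorthogonal* if $\mathbb E[f^kh_l]=0$ for $1\le k\le K$ and $1\le l\le L$.

## 3 Degree of Superorthogonal Polynomials

**Theorem 1.** Let $K\ge1$ and $p>L\ge2$. If

$$q\ge C\big(K^{3/2}(K+L)+Kp\big),$$

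then $\mathcal L^{p,q}$ contains a $(K,L)$-superorthogonal polynomial.

**Remark.**

- Taking $L=2$ and $p=3$ gives degree-$q$ links with noise sensitivity exponent $\Omega(q^{2/5})$. Likewise, the constant $C_q$ of [LOSW24] must be $\Omega(q^{2/5})$.
- The term $Kp$ is necessary. For large $q$ and $p\ge q^{3/5}$, Theorem 1 and Proposition 3 show that the largest $K$ for which $\mathcal L^{p,q}$ contains a $(K,4)$-superorthogonal link is $\Theta(q/p)$.

### 3.1 Outline of Theoretical Analysis

The proof is in Appendix B. For this sketch, suppose $K\le L\asymp p$.

It suffices to make $T_1(f),\dots,T_K(f)$ orthogonal to all polynomials of degree at most $L$. The function $\cos\omega x$ nearly achieves this once $\omega^2\gg L$. Replacing it by a polynomial, accurately for $K$ powers, costs degree $O(K\omega^2)$. The difficulty is to remove the remaining errors. A direct correction of the $k$-th equation has frequency $k\omega$, which leads to degree about $K^3L$.

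We instead perturb the cosine to $\cos\omega x+w(x)\sin^2\omega x$, which keeps the local extrema at $\pm1$. Its Chebyshev moments are then contour integrals, and we move the contour into the upper half-plane. There an exponentially small $w$ of frequency $O(\omega)$ has an effect of constant size, and its *powers* supply the high frequencies.

Tilting the contour makes the $k$-th integral concentrate near a point that moves linearly with $k$. With $\omega\asymp K^{1/4}\sqrt L$, only $O(K^{1/4})$ values of $k$ overlap, and we separate them by Lagrange interpolation in $k$. The system is then close to the identity. As in [OSSW24], a topological argument gives an exact solution.

## 4 Statistical Query Lower Bounds

### 4.1 Hardness without Label Noise

**Theorem 2.** Let $f\in\mathcal L^{p,q}$ be $(K,L)$-superorthogonal with $L\ge2$, and let

$$\rho<\rho_0:=\min\{\gamma K,\ \lceil L/2\rceil+1\}.$$

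Under Assumption 1 there are a constant $c>0$, independent of $d$, and an oracle of tolerance $d^{-\rho/2}$ with the following property. Every learner making at most $\exp(d^c)$ queries has $\|\hat f-f_V\|_{L^2}^2\ge1-o(1)$ with probability $1-o(1)$.

The proof in [OSSW24] expands the density of the label noise, so it needs $\varsigma>0$. In Appendix C the remaining tasks supply this smoothness.

### 4.2 The Exponent and Its Tightness

The following bounds, proved in Appendix D, limit what any choice of link can achieve.

**Proposition 3.** Let $f\in\mathcal L^{p,q}$.

(a) $\rho_\gamma(f)\le\lceil p/2\rceil+1$, using truncated correlational queries only.

(b) If $p\ge C\sqrt{q\log q}$, then $\mathbb E[f^kh_4]\neq0$ for some $k\le Cq/p$, and $\rho_\gamma(f)\le C\gamma q/p+4$.

**Theorem 4.** Let $3\le p\le q$, $\gamma\in(0,1/2)$ and $\varsigma\ge0$.

(a) $\rho_{p,q,\gamma}\ge c\gamma\min\{p,q^{2/5},q/p\}$.

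(b) If $q\ge C(p/\gamma)^{5/2}$, then $\lfloor p/2\rfloor+1\le\rho_{p,q,\gamma}\le\lceil p/2\rceil+1$.

(c) If $p\le q^{2/5}$ or $p\ge q^{3/5}$, then $\rho_{p,q,\gamma}=\Theta_\gamma(\min\{p,q/p\})$. In all cases $\rho_{p,q,\gamma}\le C\sqrt{q\log q}$.

**Proof.** For (a), put $K=L=\lfloor c\min\{p,q^{2/5},q/p\}\rfloor$. If $K\ge2$, Theorems 1 and 2 give the lower bound $\gamma K$. Otherwise it suffices that every link is $(1,2)$-superorthogonal, which gives $\gamma$.

For (b), take $L=p-1$ and $K=\lceil p/\gamma\rceil$ in Theorems 1 and 2, and use Proposition 3(a).

Part (c) combines (a) with Proposition 3. Note that $p\ge q^{3/5}$ implies $p\ge C\sqrt{q\log q}$ unless $q$ is bounded. ∎

Since $\lfloor p/2\rfloor+1>p/2+\gamma$, the bound in (b) for general queries exceeds the correlational bound $Md^{p/2}$ of [OSSW24]. For even $p$, neither the exponent nor the dependence on $M$ can be improved. By (c), for fixed $\gamma$ the hardest links with $p\asymp q^{2/5}$ require $d^{\Theta(q^{2/5})}$, while all links with $p\asymp q$ require only $d^{O(1)}$.

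## 5 Conclusion and Future Directions

Superorthogonal links exist in degree polynomial in $K$ and $L$. This makes the lower bound of [OSSW24] explicit, and tight outside the range $q^{2/5}<p<q^{3/5}$. We have not determined the exponent in that range. The main question is whether $(K,K)$-superorthogonal polynomials need degree about $K^{5/2}$, or only about $K^2$, the number of equations. The exact exponent for odd $p$ is also open.

## A Preliminaries

### A.1 Band-limited Functions and Gaussian Windows

A function has *spectrum in* $[\xi_1,\xi_2]$ if it equals $\int e^{i\xi s}\,d\mu(\xi)$ for a finite complex measure on that interval. Write $\|\cdot\|_\infty$ for the supremum over $\mathbb R$. Such a function $t$ is entire, and the Phragmén–Lindelöf principle gives

$$|t(s)|\le\|t\|_\infty\max\{e^{-\xi_1\operatorname{Im}s},e^{-\xi_2\operatorname{Im}s}\}.\tag{A.1}$$

For $0\le\delta\le1/100$ put $\sigma=\sqrt{1+\delta^2}-i\delta$, so that $\operatorname{Re}\sigma^2=1$. Define

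$$m_l(u)=h_l(\sqrt2u)\,\sigma\varphi(\sigma u),\qquad m_l^\dagger(u)=\frac{\sqrt2}{\sigma}h_l(\sqrt2u)\,e^{-\bar\sigma^2u^2/2}.$$

**Lemma 5.** Let $l,l'\le n$, let $u,v,\xi,\Delta$ be real, and let $\beta>0$.

1. $\int m_l^\dagger m_{l'}=\mathbf 1[l=l']$.
2. Both $|m_l(u+iv)|$ and $|m_l^\dagger(u+iv)|$ are at most $2e^{4n-u^2/4+v^2}$.
3. $|\int m_l(u)e^{i\xi u}du|\le Ce^{4n-\xi^2/4}$, and the same holds for $m_l^\dagger$.
4. $|\int m_l^\dagger(u)m_{l'}(u-\Delta)e^{i\xi u}du|\le Ce^{8n-(\Delta^2+\xi^2)/8}$.
5. Some $\chi_l$ with spectrum in $[-\beta,\beta]$ satisfies $\|\chi_l-m_l^\dagger\|_\infty\le Ce^{4n-\beta^2/4}$. It is real when $\delta=0$.

**Proof.** Item 1 is Hermite orthogonality, since $\sigma^2+\bar\sigma^2=2$. From $h_l'=\sqrt l\,h_{l-1}$ and $|h_j(0)|\le1$, Taylor's formula gives

$$|h_l(\sqrt2\zeta)|\le e^{\sqrt{2n}|\zeta|}\le e^{4n+|\zeta|^2/8}\qquad(\zeta\in\mathbb C).\tag{A.2}$$

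Together with $|\operatorname{Im}\sigma^2|\le0.03$, this gives item 2. Shifting the contour to $v=\xi/2$ gives item 3, and shifting to $v=\xi/4$ gives item 4. For item 5, restrict the Fourier transform of $m_l^\dagger$ to $[-\beta,\beta]$. ∎

### A.2 Random Orthonormal Systems

Let $V'$ be an independent copy of $V$. For linear maps $S_V$ between Hilbert spaces, the Schur test for the kernel $S_VS_{V'}^*$ gives

$$\mathbb E\|S_Va\|^2\le\|a\|^2\sup_V\mathbb E_{V'}\|S_VS_{V'}^*\|_{\rm op}.\tag{A.3}$$

For independent uniform unit vectors $v,v'$, any $n\ge1$ and any tensor $H$ of order $n$,

$$\mathbb E|\langle v,v'\rangle|^n\le(n/d)^{n/2},\qquad\mathbb E\langle H,v^{\otimes n}\rangle^2\le C_nd^{-\lceil n/2\rceil}\|H\|^2.\tag{A.4}$$

The second bound follows from Wick's formula, in which each pairing contributes at most $d^{-n+\lfloor n/2\rfloor}\|H\|^2$.

For a polynomial $\Psi(V)$ of degree $n\le d-2$ and $j\ge2$,

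$$\operatorname{Var}\Psi\le\frac Cd\,\mathbb E\|\nabla\Psi\|^2,\qquad\|\Psi\|_j\le j^{2n}\|\Psi\|_2.\tag{A.5}$$

These are the Bakry–Émery Poincaré and hypercontractive inequalities [BGL14] on $SO(d)$. Its Ricci curvature is $(d-2)/4$, and its Laplace eigenvalues on such polynomials are at most $n(d+n-2)/2$.

## B Proof of Theorem 1

We may assume $K\ge2$. Let $A$ be a large absolute constant. Below, $C$ and $O(\cdot)$ do not depend on $A$. Set

$$N=K+L,\quad R=\lceil K^{1/4}\rceil,\quad\lambda=e^{-AN},\quad b=\sqrt{80AN},$$
$$\omega=100\max\{Rb,\sqrt{Ap}\},\quad\beta=\frac{\omega}{100},\quad\delta=\frac1{100\sqrt K},\quad Y=\omega\sqrt K.$$

Then $e^{-\omega^2/100}\le e^{-b^2/8}=\lambda^{10}$. For large $A$, every factor $e^{C(N+p)}$ below is at most $e^{\omega^2/1000}$. By enlarging the constant in the theorem after fixing $A$, we may assume that $q/Y^2$ exceeds any given absolute constant.

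### B.1 A Family of Candidate Links

Define a complex coordinate $s=s(x)$ by $x=i\omega/8+\sigma s$, and put $X=Y\sqrt{1+\delta^2}$. Then

$$\operatorname{Im}s(x)=\frac{\delta\operatorname{Re}x+\sqrt{1+\delta^2}\,(\operatorname{Im}x-\omega/8)}{1+2\delta^2}.$$

Since $\delta Y=\omega/100$, it follows that

$$\operatorname{Im}s(x)\le-0.999\,(0.115\omega+|\operatorname{Im}x|)\quad\text{if }|\operatorname{Re}x|\le X,\ \operatorname{Im}x\le0.\tag{B.1}$$

Call a pair of functions $(t,r)$ *admissible* if:

- $t$ has spectrum in $[-3\omega,-1.8\omega]$ and $\|t\|_\infty\le0.03$;
- $r$ is real, has spectrum in $[-\beta,\beta]$, and $\|r\|_\infty\le e^{-0.18\omega^2}$.

Writing $z=e^{i\omega x}$, define

$$w(x)=2z\,t(s(x))+2z^{-1}\,\overline{t(s(\bar x))}+r(x),\qquad f_\circ(x)=\cos\omega x+w(x)\sin^2\omega x.$$

Both are entire and real on $\mathbb R$. By (A.1) and (B.1), for real $x$,

$$|w-r|\le e^{-0.2\omega^2}\ \text{ if }|x|\le X,\qquad |w-r|,\ |f_\circ|\le2e^{3\delta\omega|x|}\ \text{ always}.\tag{B.2}$$

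On $\mathbb C$ we have $|f_\circ(x)|\le2e^{6\omega|x|}$, so the $n$-th Taylor coefficient is at most $2(6e\omega/n)^n$ in modulus.

Let $f$ be the Taylor polynomial of $f_\circ$ of order $q-1$, plus $(x/q)^q$. It has degree exactly $q$. Since $\|Z\|_j\le\sqrt j$,

$$\|f-f_\circ\|_{3K}\le3\sum_{n\ge q}\big(6e\omega\sqrt{3K/n}\big)^n\le6\cdot2^{-q}.$$

We test against the polynomials

$$P_{1,l}(x)=h_l(\sqrt2x)\quad(0\le l\le p),\qquad P_{k,l}(x)=h_l\big(\sqrt2(s(x)-s_k)\big)\quad(2\le k\le K,\ 0\le l\le L),$$

where $s_k=\delta\omega(k-\tfrac18)\in[0,Y/100]$. By (A.2),

$$|P_{k,l}(x)|\le e^{Y(|x|+Y)/100}\qquad(x\in\mathbb C).\tag{B.3}$$

We have $|T_k'(u)|\le C^K(1+|u|)^K$. Also (B.2) gives $\|f_\circ\|_{3K}^K\le e^{CY^2}$, because $K\delta\omega=Y/100$. Hölder's inequality with three exponents equal to 3 yields, for $1\le k\le K$,

$$\big|\mathbb E[(T_k(f)-T_k(f_\circ))P_{k,l}]\big|\le2^{-q}e^{CY^2}\le e^{-Y^2}.\tag{B.4}$$

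### B.2 Moving the Contour

Put $\Omega=\omega\sqrt{1+\delta^2}(1+2\delta^2)\in[\omega,1.001\omega]$ and $\nu_k=\Omega(k-\tfrac18)$. Define

$$I_{k,l}(t)=\int_{\mathbb R}(1-t(s))^{-k}e^{i\nu_ks}\,m_l(s-s_k)\,ds.$$

**Lemma 6.** For $2\le k\le K$ there is a constant $B_k\ne0$ with the following property. Each admissible pair determines a complex-linear functional $\Lambda_k$ on polynomials such that $\operatorname{Re}\Lambda_k(P)=\mathbb E[T_k(f)P]$ for real $P$, and

$$\Lambda_k(P_{k,l})/B_k=I_{k,l}(t)+O(\lambda^{10})\qquad(0\le l\le L).$$

**Proof.** For $|z|\le1$ and $|\theta|\le1/20$, define

$$U_\pm=(1\pm z)\sqrt{1-\theta(1\mp z)^2},\qquad G(z,\theta)=\frac4{(U_++U_-)^2}.$$

Each principal square root is within $0.11$ of 1, so $|U_++U_-|\ge1.56$. Thus $G$ is holomorphic near this closed bidisc, $|G|\le2$, and $G(0,\theta)=(1-\theta)^{-1}$. Since $U_+^2-U_-^2=4z$, the function $F=zG$ equals $(U_+-U_-)/(U_++U_-)$. Consequently

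$$F+F^{-1}=z+z^{-1}-\theta z(z-z^{-1})^2.\tag{B.5}$$

Consider the trapezoid $\mathcal D=\{|\operatorname{Re}x|\le X,\ \operatorname{Im}x\ge0,\ \operatorname{Im}s\le0\}$. Its top side is $s\in[-Y,Y]$, where $0.115\omega\le\operatorname{Im}x\le0.135\omega$. On $\mathcal D$ take $z=e^{i\omega x}$ and $\theta=w/(2z)$. With $v=\operatorname{Im}x$, (A.1) and (B.1) give $|t(s)|\le0.03$ and

$$|\theta-t(s)|\le e^{2\omega v-1.79\omega(0.115\omega+v)}+e^{-0.18\omega^2+1.01\omega v}\le e^{-0.04\omega^2}.\tag{B.6}$$

So $F(x)$ is holomorphic near $\mathcal D$, with $|F|\le2$ on $\mathcal D$. Identity (B.5) becomes $F+F^{-1}=2f_\circ$.

On $[-X,X]$ we have $|w|\le1/2$, and hence

$$1\mp f_\circ=(1\mp\cos\omega x)\big(1\mp w(1\pm\cos\omega x)\big)\ge0.$$

Therefore $|F|=1$ and $T_k(f_\circ)=\operatorname{Re}F^k$ on this segment. The functional

$$\Lambda_k(P)=\int_{-X}^XF^kP\varphi\,dx+\Big(\mathbb E[T_k(f)P]-\int_{-X}^XT_k(f_\circ)P\varphi\,dx\Big)\tag{B.7}$$

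thus has the required real part.

Now take $P=P_{k,l}$. On $\mathbb R$ we have $|T_k(f_\circ)|\le4^Ke^{0.03Y|x|}$. With (B.3) and (B.4), this bounds the bracket by $e^{-0.4Y^2}$.

Move the first integral to the other three sides of $\mathcal D$. On the vertical sides $|x|\le1.1Y$ and $|\varphi|\le e^{-0.49Y^2}$, so they also contribute at most $e^{-0.4Y^2}$. On the top side $|z|\le e^{-0.115\omega^2}$. Cauchy's estimates for $G^k$ and (B.6) then give

$$G(z,\theta)^k=(1-t(s))^{-k}+O(2^Ke^{-0.04\omega^2}).$$

Completing the square gives

$$z^kP_{k,l}(x)\varphi(x)\,dx=B_k\,e^{i\nu_ks}m_l(s-s_k)\,ds,\qquad B_k=\exp\Big(-\frac{k\omega^2}8+\frac{\omega^2}{128}+\frac{\sigma^2s_k^2}2\Big).$$

Here $|B_k|\ge e^{-Y^2/8}$. Divide by $B_k$ and extend the integral from $[-Y,Y]$ to $\mathbb R$ using Lemma 5(2). The total error is at most $e^{CN}(e^{-0.04\omega^2}+e^{-Y^2/5})=O(\lambda^{10})$. ∎

### B.3 The Equations for $k\ge2$

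Let $\eta=\lambda^{1/R}$ and $t_0(s)=\frac1{100}e^{-2i\Omega s}(1+\eta e^{-ibs})$.

**Lemma 7.** There are functions $u_{k,l}$, for $2\le k\le K$ and $0\le l\le L$, with the following property. For all complex $c_{k,l}$ with $|c_{k,l}|\le\lambda^6$, the function $t=t_0+\sum c_{k,l}u_{k,l}$ satisfies the first admissibility condition, and

$$I_{k,l}(t)=c_{k,l}+O(e^{CN}\lambda^7).$$

**Proof.** *Value at $t_0$.* Expand

$$(1-t_0)^{-k}=\sum_{j\ge n\ge0}\binom{k+j-1}j100^{-j}\binom jn\eta^ne^{-i(2j\Omega+nb)s}.$$

Without $\eta^n$, the coefficients sum to $0.98^{-k}$. So the terms with $n>7R$ contribute $O(e^{CN}\lambda^7)$ to $I_{k,l}(t_0)$. After multiplication by $e^{i\nu_ks}$, every other term has frequency of modulus

$$|\Omega(k-2j-\tfrac18)-nb|\ge\omega/8-7Rb\ge b.$$

Lemma 5(3) now gives $I_{k,l}(t_0)=O(e^{CN}\lambda^7)$.

*The corrections.* Put $j_k=\lfloor k/2\rfloor-1$ and $a_{k,j}=k\binom{k+j}j100^{-j}$. Define $\psi_{k,n}$ by the polynomial identity in $j$

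$$\Psi_k(j):=\prod_{0<|e|\le R}\Big(1-\frac{j-j_k}e\Big)=\sum_{n=0}^{2R}\psi_{k,n}\binom jn,$$

where the product runs over integers. The $\psi_{k,n}$ are finite differences of $\Psi_k$ at 0, so $|\psi_{k,n}|\le(CK)^{2R}\le e^{CK}$. With $\chi_l$ from Lemma 5(5), set

$$u_{k,l}(s)=a_{k,j_k}^{-1}\,\chi_l(s-s_k)\,e^{-i(\nu_k-2j_k\Omega)s}\sum_{n=0}^{2R}\psi_{k,n}\eta^{-n}e^{inbs}.$$

The number $\nu_k-2j_k\Omega$ is $15\Omega/8$ or $23\Omega/8$, and $2Rb+\beta\le0.03\omega$. So $t$ has spectrum in $[-3\omega,-1.8\omega]$. Also $\|u_{k,l}\|_\infty\le e^{CN}\lambda^{-2}$, whence $\|t-t_0\|_\infty\le e^{CN}\lambda^4\le0.01$ and $\|t\|_\infty\le0.03$.

*The derivative.* The derivative of $I_{k',l'}$ at $t_0$ in the direction $u_{k,l}$ is

$$\int k'(1-t_0)^{-k'-1}u_{k,l}\,e^{i\nu_{k'}s}m_{l'}(s-s_{k'})\,ds.$$

Replacing $\chi_l$ by $m_l^\dagger$ changes it by $O(e^{CN}\lambda)$, since $\beta\ge b$. The result is

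$$\sum_{j,n',n}\frac{a_{k',j}}{a_{k,j_k}}\binom j{n'}\psi_{k,n}\,\eta^{n'-n}\int m_l^\dagger(s-s_k)\,m_{l'}(s-s_{k'})\,e^{i\xi s}ds,$$

where $\xi=(k'-k+2j_k-2j)\Omega+(n-n')b$. Without the power of $\eta$, the moduli of the coefficients sum to at most $e^{CK}$. We split the terms into three groups.

- Terms with $n'-n\ge R$ contribute $O(e^{CN}\lambda)$.
- The remaining terms have $|n-n'|\le2R$, so either $\xi=0$ or $|\xi|\ge b$. Those with $|\xi|\ge b$ contribute $O(e^{CN}\lambda^{-2}\lambda^{10})$ by Lemma 5(4).
- The remaining terms with $\xi=0$ have $n=n'$, $k'\equiv k\pmod 2$ and $j=j_{k'}$.

When the third group is nonempty, its sum is

$$\frac{a_{k',j_{k'}}}{a_{k,j_k}}\,\Psi_k(j_{k'})\int m_l^\dagger(s-s_k)\,m_{l'}(s-s_{k'})\,ds.$$

For $k'=k$ this is $\mathbf 1[l=l']$. For $0<|k-k'|\le2R$ it vanishes because $\Psi_k(j_{k'})=0$. For $|k-k'|>2R$ we have $|s_k-s_{k'}|\ge2R\delta\omega\ge2R^2b/\sqrt K\ge b$, so it is $O(e^{CN}\lambda^{10})$ by Lemma 5(4).

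Thus each entry of the derivative is within $O(e^{CN}\lambda)$ of the identity matrix. The second-order remainder is at most $e^{CN}\|t-t_0\|_\infty^2\le e^{CN}\lambda^8$. Adding the value, the linear term and the remainder proves the lemma. ∎

### B.4 The Equation for $k=1$ and the Fixed Point

Let $\tilde m_l=P_{1,l}\varphi$ and $\tilde\chi_l$ be the functions of Lemma 5 with tilt $0$ and $n=p$. Put $\kappa=e^{-0.19\omega^2}$ and

$$r=2\sum_{l=0}^pc_{1,l}\tilde\chi_l,\qquad c_{1,l}\in[-\kappa,\kappa].$$

With $t$ from Lemma 7, the pair $(t,r)$ is admissible. We have

$$\mathbb E[f_\circ P_{1,l}]=\int\tilde m_l\cos\omega x+\int\tilde m_l\,(w-r)\sin^2\omega x+\sum_{l'}c_{1,l'}\int\tilde m_l\tilde\chi_{l'}(1-\cos2\omega x).$$

The first two integrals are $O(e^{Cp-0.2\omega^2})$, by Lemma 5(2,3) and (B.2). The sum is $c_{1,l}+O(\kappa e^{Cp-Ap/4})$, by Lemma 5(1,4,5). Together with (B.4), for large $A$,

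$$|\mathbb E[fP_{1,l}]-c_{1,l}|\le\kappa/2.\tag{B.8}$$

Consider the map

$$c_{1,l}\mapsto c_{1,l}-\mathbb E[fP_{1,l}]+\tfrac\kappa2\mathbf 1[l=p],\qquad c_{k,l}\mapsto c_{k,l}-\Lambda_k(P_{k,l})/B_k\quad(k\ge2).$$

It is continuous by (B.7). By (B.8) and Lemmas 6 and 7, for large $A$ it maps the product of the intervals $[-\kappa,\kappa]$ and the discs $\{|c_{k,l}|\le\lambda^6\}$ into itself. Brouwer's theorem gives a fixed point.

At this point $f$ is orthogonal to all polynomials of degree less than $p$, but not to $P_{1,p}$. For $k\ge2$, the $P_{k,l}$ span the complex polynomials of degree at most $L$, so $\Lambda_k$ vanishes on them. Taking real parts, $\mathbb E[T_k(f)h_l]=0$ for $1\le k\le K$ and $l\le L$.

Since $f^k$ is a linear combination of $1,T_1(f),\dots,T_k(f)$, the polynomial $f/\|f\|_2\in\mathcal L^{p,q}$ is $(K,L)$-superorthogonal. ∎

## C Proof of Theorem 2

In this appendix constants may depend on $f,K,L,\gamma,\rho$, and $d$ is large. Put $z=Vx$. The law of $(z,y)$ does not depend on $V$. Fix a query $g$ and let $\Phi(V)=\mathbb E[g(x,y)\mid V]$. We show that $\Phi$ concentrates.

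Let $\mathbf h_n$ be the normalized Hermite tensors. For each $y$, write $g(\cdot,y)=\sum_n\langle g_n(y),\mathbf h_n\rangle$, where the $g_n(y)$ are symmetric and $\|g_n(y)\|\le1$. Define functions of $V$ by

$$\Gamma_n(z,y)=\langle V^{\otimes n}g_n(y),\mathbf h_n(z)\rangle,\qquad\Phi_n=\mathbb E_{z,y}\Gamma_n(z,y).$$

Each $\Phi_n$ is a polynomial of degree at most $n$ in $V$. Below, $\|\cdot\|_j$ is the $L^j$ norm over $V$.

### C.1 High Degrees

Let $\theta=\|VV'^\top\|_{\rm op}$ and $\mu_n=\mathbb E\theta^n$.

**Lemma 8.** We have $\|\Phi_n\|_2\le\sqrt{(n+1)\mu_n}$. For $n,D\ge2$,

$$\mu_n\le(M^2n/d)^{n/2},\qquad\sum_{n>D}\sqrt{(n+1)\mu_n}\le d^C\mu_D^{1/4}.$$

Moreover $\Phi=\sum_n\Phi_n$ in $L^2$.

**Proof.** Fix a number $y_0$. By (A.3),

$$\mathbb E_z\|\Gamma_n(z,y_0)\|_2^2=\mathbb E_V\|V^{\otimes n}g_n(y_0)\|^2\le\mu_n.$$

The law of $V$ is invariant under $O(M)$, so $\|\Gamma_n(z,y_0)\|_2$ depends on $z$ only through $|z|$. Along a ray, $\Gamma_n$ is a polynomial of degree at most $n$ in $|z|$, with values in $L^2$. Expand it in the orthonormal polynomials $\pi_0,\dots,\pi_n$ of the law of $|z|$. Cauchy–Schwarz gives

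$$\|\Gamma_n(z,y_0)\|_2^2\le\mu_n\sum_{i\le n}\pi_i(|z|)^2\quad\text{for all }z,y_0.$$

Hence $\|\Phi_n\|_2\le\mathbb E\|\Gamma_n(z,y)\|_2\le\sqrt{(n+1)\mu_n}$, however $y$ depends on $z$.

The bound on $\mu_n$ follows from $\theta\le\|VV'^\top\|_F$, Minkowski's inequality and (A.4).

For the tail, take $V=(I_M,0)$. Realize the row space of $V'$ as the column space of a Gaussian matrix with upper block $G_1\in\mathbb R^{M\times M}$ and lower block $G_2$. Then

$$\frac{\theta^2}{1-\theta^2}\le\|G_1\|_F^2\operatorname{tr}\big((G_2^\top G_2)^{-1}\big).$$

Each diagonal entry of the inverse has the law of $1/\chi^2_{d-2M+1}$. Thus $\mathbb E(1-\theta)^{-8}\le d^C$. For $n>D$ we have $\theta^n\le C\theta^{D/2}(n(1-\theta))^{-4}$, so $\mu_n\le d^Cn^{-4}\mu_D^{1/2}$. Summing proves the tail bound.

Finally, fix $z\ne0$. Averaged over $V$, the law of $x$ given $Vx=z$ is rotation invariant, with $|x|^2\sim|z|^2+\chi^2_{d-M}$. It has bounded density relative to $\mathcal N(0,I_d)$. By Jensen's inequality, $\psi\mapsto\mathbb E[\psi(x)\mid V,\,Vx=z]$ is therefore bounded from Gaussian $L^2$ to $L^2$ over $V$. It maps $g(\cdot,y_0)$ to $\sum_n\Gamma_n(z,y_0)$. Since $\sum_n\mathbb E\|\Gamma_n(z,y)\|_2<\infty$, we may average term by term. ∎

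### C.2 Low Degrees

**Lemma 9.** Fix $s\ge1$ and $n_1,\dots,n_s\ge1$. Let $J=s+K$ if some $n_i\le L$, and $J=s$ otherwise. For every measurable $\psi:\mathbb R\to[-1,1]$,

$$\Big|\mathbb E\Big[\psi(y)\prod_{i\le s}h_{n_i}(z_i)\Big]\Big|\le C_{n_1,\dots,n_s}M^{-J/2}.$$

**Proof.** The characteristic function $\phi$ of $f(Z)$ satisfies $|\phi(t)|\le(1+t^2)^{-c}$. Near 0 this follows from the positive variance. On compact sets away from 0 it holds because $f(Z)$ has a density. At infinity it follows from van der Corput's bound $|\phi(t)|\le C|t|^{-1/q}$. Also $|\phi'(t)|\le|t|$.

Hence $\phi(t/\sqrt M)^{M-s}$ and its derivative decay faster than any fixed power of $t$, uniformly for large $M$. By Plancherel's identity, the density $\pi$ of $U=M^{-1/2}\sum_{m>s}f(z_m)$ satisfies

$$\int|\pi^{(J)}|\le C\Big(\int(1+u^2)|\pi^{(J)}(u)|^2du\Big)^{1/2}\le C.$$

So $\Psi(a)=\mathbb E\,\psi(a+U+\varsigma\varepsilon)$ has $|\Psi^{(J)}|\le C$.

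Expand $\Psi$ about 0 to order $J-1$, and evaluate at $a=M^{-1/2}\sum_{i\le s}f(z_i)$. Consider a monomial $\prod f(z_i)^{k_i}$ of total degree less than $J$. Either some $k_i=0$, or $J=s+K$ and all $k_i\le K$. In both cases it is orthogonal to $\prod h_{n_i}(z_i)$, in the second by superorthogonality. The remainder contributes $O(M^{-J/2})$. ∎

**Lemma 10.** For each fixed $n$, $\|\Phi_n-\mathbb E\Phi_n\|_2\le C_nd^{-\rho_0/2}$.

**Proof.** The term $\Phi_0$ is constant, so let $n\ge1$. Group the entries of $\mathbf h_n(z)$ by their pattern of repeated indices. By symmetry among the tasks, $\Phi_n$ is a sum, over partitions $n=n_1+\dots+n_s$, of terms

$$\Xi=\sum_{m_1,\dots,m_s\text{ distinct}}\langle H,v_{m_1}^{\otimes n_1}\otimes\dots\otimes v_{m_s}^{\otimes n_s}\rangle.$$

Here $H$ is a constant multiple of $\mathbb E[g_n(y)\prod_ih_{n_i}(z_i)]$. Lemma 9 and duality give $\|H\|\le CM^{-J/2}$. By (A.3), Hölder's inequality and (A.4), each summand has $L^2$ norm at most $C\|H\|d^{-n/4}$. Recall that $M\le\sqrt d$.

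- If some $n_i\le L$, then $\|\Xi\|_2\le CM^{(s-K)/2}d^{-n/4}\le CM^{-K/2}$.
- If all $n_i>L$ and $s\ge2$, then $\|\Xi\|_2\le C(M^{1/2}d^{-(L+1)/4})^s\le Cd^{-L/2}$. This suffices because $L\ge\lceil L/2\rceil+1$.
- If $s=1$ and $n>L$, then (A.5) and (A.4) give $\operatorname{Var}\Xi\le\frac{CM}d\|H\|^2d^{-\lceil(n-1)/2\rceil}\le Cd^{-\lceil L/2\rceil-1}$. ∎

### C.3 The Oracle

Let $\tau=d^{-\rho/2}$ and $D=2\lceil d^c\rceil$. For small $c$, Lemma 8 and (A.5) give

$$\|\Phi_n\|_D\le d^{-(1-2\gamma)n/8}\quad(2\le n\le D),\qquad\Big\|\sum_{n>D}\Phi_n\Big\|_2\le e^{-D}.$$

Let $n_0=\lceil4\rho_0/(1-2\gamma)\rceil$. Use the first bound for $n_0<n\le D$, and Lemma 10 with (A.5) for $n\le n_0$. After decreasing $c$,

$$\Big\|\sum_{n\le D}(\Phi_n-\mathbb E\Phi_n)\Big\|_D\le CD^{2n_0}d^{-\rho_0/2}\le\frac\tau{2e}.$$

Markov's inequality for the two parts gives $\mathbb P(|\Phi-\mathbb E\Phi|>\tau)\le2e^{-D}$.

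The oracle returns $\mathbb E\Phi$ whenever this is valid, and the exact value otherwise. Fix the learner's randomness. The answers $\mathbb E\Phi$ determine a sequence of queries and an output $\hat f$, neither depending on $V$. By a union bound over at most $e^{D/2}$ queries, this is the actual run with probability $1-o(1)$.

By (A.3), (A.4) and $p\ge3$,

$$\mathbb E\langle\hat f,f_V\rangle^2\le\|\hat f\|_{L^2}^2\,\mathbb E|\langle f_V,f_{V'}\rangle|\le CMd^{-3/2}\|\hat f\|_{L^2}^2.$$

So the unit vector $f_V$ is at squared distance $1-o(1)$ from the span of $\hat f$, with probability $1-o(1)$. ∎

## D Proof of Proposition 3

### D.1 Learning from One Tensor

Put $W_r=M^{-1/2}\sum_mv_m^{\otimes r}$. A polynomial in $(x,y)$ of fixed degree and $L^2$ norm at most $B$ has a mean that one query estimates within $\tilde O(B\tau)$, for inverse-polynomial $\tau$. Indeed, Gaussian hypercontractivity lets us truncate it at $B\,\mathrm{polylog}(d)$.

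An estimate of $W_r$ with error $o(1)$, for one $r\ge3$, suffices for learning. To see this, take the orthonormal system $\hat V$ whose tensor best fits the estimate. Then $M^{-1}\sum_{m,m'}\langle v_m,\hat v_{m'}\rangle^r\to1$. Bessel's inequality gives $M^{-1}\sum_m\max_{m'}|\langle v_m,\hat v_{m'}\rangle|\to1$. So all but $o(M)$ directions are recovered within $o(1)$, up to signs and a permutation.

Signs matter only if $\alpha_n\ne0$ for some odd $n$. In that case they are determined by $\mathbb E[y\,h_n(\langle\hat v_m,x\rangle)]=\alpha_nM^{-1/2}(\pm1+o(1))$, for which tolerance $d^{-1/2}$ suffices. Finally, Bessel's inequality controls the off-diagonal terms, and

$$\langle f_V,f_{\hat V}\rangle=\frac1M\sum_n\alpha_n^2\sum_{m,m'}\langle v_m,\hat v_{m'}\rangle^n\to1.$$

**Proof of (a).** We have $\mathbb E[y\,\mathbf h_p(x)]=\alpha_pW_p$. Taking $(p-r)/2$ partial traces gives $\alpha_pW_r$. Each of its $d^r$ entries is the mean of a polynomial of norm $O(d^{(p-r)/4})$. Thus any $\rho>(p+r)/2$ gives $W_r$ within $o(1)$. For odd $p$, take $r=3$.

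For even $p$, take $r=2$. Let $\hat P$ be the rank-$M$ orthogonal projector closest to the estimate of $\sqrt M\,W_2$. Then $\sum_m|v_m-\hat Pv_m|^2=o(M)$, and

$$\|W_p-\hat P^{\otimes p}W_p\|\le p\Big(\frac1M\sum_m|v_m-\hat Pv_m|^2\Big)^{1/2}=o(1).$$

Estimating the $M^p$ entries of $\hat P^{\otimes p}W_p$, in a basis of the range of $\hat P$, adds error $\tilde O(M^{p/2}\tau)=o(1)$. ∎

### D.2 A Nonzero Cumulant of Order $O(q/p)$

Constants are again absolute. We use Freud's inequality [EI18, Theorem 1], rescaled. If $\deg f\le q$ and $|f(x)|\le e^{x^2/2j}$ on $\mathbb R$, then

$$|f'(x)|\le C\sqrt{q/j}\;e^{x^2/2j}.\tag{D.1}$$

**Lemma 11.** There is a constant $C_0\ge4$ such that, if $f\in\mathcal L^{p,q}$, $p\ge C_0$ and $j\ge C_0q/p$, then every maximizer $x_0$ of $|f(x)|e^{-x^2/2j}$ has $|x_0|>\sqrt p/4$.

**Proof.** We adapt the proof of Bohr's inequality for functions with a spectral gap. Rescale $f$ so that the maximum is 1. Then $\|f\|_2\le2$. Suppose $|x_0|\le\sqrt p/4$. Put $a=1-1/j$ and

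$$u(x)=f(x)\,e^{-x^2/2j}\,e^{-a(x-x_0)^2/2}.$$

Then $|u(x_0)|=1$. By (D.1),

$$\|u'\|_\infty\le C(\sqrt{q/j}+1+|x_0|/j)\le C\sqrt{p/C_0}.$$

For $|\xi|\le\sqrt p/4$, put $\zeta=ax_0+i\xi$, so that $|\zeta|^2\le p/8$. The Hermite generating function and Cauchy–Schwarz give

$$\Big|\int u(x)e^{i\xi x}dx\Big|=\sqrt{2\pi}\,e^{-ax_0^2/2}\big|\mathbb E[f(Z)e^{\zeta Z}]\big|\le Ce^{-\xi^2/2}\Big(\sum_{n\ge p}\frac{|\zeta|^{2n}}{n!}\Big)^{1/2}\le C2^{-p/2}e^{-\xi^2/2}.$$

Fix a Schwartz function $\Theta$ with integral 1 and spectrum in $[-1/4,1/4]$. The convolution of $u$ with $\sqrt p\,\Theta(\sqrt p\,\cdot)$ is at most $C2^{-p/2}$ in modulus. It differs from $u$ by at most $C\|u'\|_\infty/\sqrt p\le C/\sqrt{C_0}$. For large $C_0$ this contradicts $|u(x_0)|=1$. ∎

**Proof of (b).** Let $k$ be the least multiple of 4 with $3k/4\ge C_0q/p$. The hypothesis makes $p,q$ large and $k\le q$. Rescale $f$ so that $\max|f(x)|e^{-x^2/2k}=1$. Lemma 11 with $j=3k/4$ gives

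$$|f(x)|\le\epsilon\,e^{2x^2/3k},\qquad\epsilon:=e^{-p/(96k)}\le q^{-10}.\tag{D.2}$$

Starting at a maximizer for $j=k$, move a distance $c/\sqrt{qk}$ towards the origin. By (D.1), $f^k\varphi\ge c$ on this interval. So $\mathbb Ef^k\ge c/q$. Since $\mathrm{He}_4\ge1$ outside $[-3,3]$, (D.2) gives

$$\mathbb E[f^k\mathrm{He}_4]\ge c/q-C\epsilon^k\ge c/(2q).$$

To pass to cumulants we use Good's device [Goo75]. For independent standard Gaussians $Z_1,\dots,Z_4$, put $S=\sum_af(Z_a)$ and $\zeta=\sum_ai^aZ_a$. In the multinomial expansion of $\mathbb E[S^k\zeta^4]$, each of the four pure powers contributes $\mathbb E[f^k\mathrm{He}_4]$.

In any other term, the largest exponent is at most $k-1$, and the others are at most $k/2$. We use $|\zeta|^4\le C\prod_a(1+Z_a^4)$. The normalization and (D.2) give

$$\mathbb E[|f|^n(1+Z^4)]\le Ck^{5/2}\quad(n\le k-1),\qquad\mathbb E[|f|^n(1+Z^4)]\le C\epsilon^n\quad(n\le k/2).$$

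These terms therefore total at most $Ck^{5/2}\sum_{n\ge1}\binom kn(3\epsilon)^n\le Cq^{-6}$. Hence $\mathbb E[S^k\zeta^4]\ne0$.

Let $\kappa_j$ be the joint cumulant of $j$ copies of $f(Z)$ and four copies of $Z$. Joint cumulants of $S$ with one, two or three copies of $\zeta$ vanish, because $\sum_ai^{al}=0$ for $l=1,2,3$. The moment-cumulant formula gives

$$\mathbb E[S^k\zeta^4]=4\sum_{j=1}^k\binom kj\kappa_j\,\mathbb ES^{k-j}.$$

So $\kappa_j\ne0$ for some $j\le k$, and this is unaffected by rescaling $f$.

Under Assumption 1, the joint cumulant tensor of $j$ copies of $y$ and four copies of $x$ equals $\kappa_jM^{-(j-1)/2}W_4$, by independence of the tasks. Each of its $d^4$ entries is a fixed polynomial in bounded moments, so it can be estimated within $\tilde O(\tau)$. Any $\rho>\gamma(j-1)+4$ therefore gives $W_4$ within $o(1)$, and Appendix D.1 completes the proof. ∎
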